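# Continuous-Time Acceleration without Momentum: A Dimension Threshold in the Complete Recipe

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete recipe of Ma, Chen and Fox describes a diffusion sampler by a diffusion matrix $D$ and a curl matrix $Q$, and leaves open how much can be gained by choosing them well. On log-concave targets with condition number $\kappa$, momentum variables reduce the relaxation time from order $\kappa$ to order $\sqrt\kappa$. We determine when this gain is available with *no auxiliary variables*. We consider smooth matrices that may depend on $\kappa$ and the dimension $d$ but not on the target, with $D$ positive definite, $\|D+Q\|_{\rm op}\le1$, and each coordinate of the recipe's correction term bounded by one. The best worst-case $L^2$ relaxation time is $\Theta(\kappa)$ for $d\le2$ and $\Theta(\sqrt\kappa)$ for $d\ge3$, with universal constants. For $d\ge3$ we construct periodic matrices that store a momentum in the fine-scale position of the particle. For $d=2$ we prove a speed limit in terms of $\det(D+Q)$ that also covers non-log-concave targets and target-dependent matrices. The results concern continuous time and exact gradients; we claim no gain for the Euler discretization.

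## 1 Introduction

Ma, Chen and Fox [1] showed how to write diffusion samplers in terms of two matrix fields, a positive semidefinite $D$ and a skew-symmetric $Q$. They observed that existing algorithms occupy a small part of this design space, and proposed exploring the rest. The best understood improvement over Langevin dynamics enlarges the state by a momentum vector. For log-concave targets with condition number $\kappa$, this reduces the relaxation time from order $\kappa$ to order $\sqrt\kappa$ [2]. A square root is also the most that such a lifting can gain [3, 4].

A second approach keeps the original state space and adds a curl term [5]. For Gaussian targets the best constant $Q$ is known, and it does not improve the spectral gap of an isotropic target [6]. Recent work extends the design of constant $Q$ beyond Gaussians and leaves the state-dependent case open [7]. State-dependent drifts can make convergence arbitrarily fast, for planar Gaussians [8] and, with time dependence, on tori [9]. These constructions do not keep the coefficients bounded. Since multiplying $D$ and $Q$ by a constant only rescales time, a comparison with momentum needs a common bound on their size.

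We ask whether a bounded, target-independent choice of $D$ and $Q$ can match momentum on all log-concave targets with a given condition number. Under the normalization of Sec. 2.1, *this is possible exactly when $d\ge3$*. To our knowledge, the construction is the first bounded, target-independent diffusion without auxiliary variables that has a worst-case $\sqrt\kappa$ guarantee. The planar obstruction is a non-reversible counterpart of the eigenvalue bounds of Szegő and Hersch [10].

Our methods borrow from homogenization. Transport along channels is studied in [11], disjoint straight channels appear as Mikado flows in [12], and thin conducting fibres are used to connect distant regions in [13]. The planar proof uses the harmonic coordinates of Alessandrini and Nesi [14] and is motivated by Keller's duality for planar conductors [15]. Our convergence proof adapts the test functions of hypocoercivity [2, 16].

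Sec. 2 states the results and Sec. 3 compares them with earlier samplers. The longer proofs are in the Supplement.

## 2 The Limits of Momentum-Free Samplers

Let the target $\mu$ on $\mathbb R^d$ have density $p\propto e^{-U}$. With no auxiliary variables, the recipe of [1] is

$$
d\theta=\big[-(D+Q)\nabla U+\Gamma\big]dt+\sqrt{2D}\,dW,\qquad \Gamma_i=\sum_j\partial_j(D_{ij}+Q_{ij}). \tag{1}
$$

Its generator is $Lf=p^{-1}\operatorname{div}\big(p(D+Q)^T\nabla f\big)$. Throughout, $U,D,Q$ are smooth. If $D$ is positive definite and the process does not explode, then $\mu$ is stationary by Echeverría's theorem [17, Theorem 4.9.17].

We write $P_t$ for the semigroup, $\|\cdot\|$ for the $L^2(\mu)$ norm, and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive universal constants.

### 2.1 Measuring Speed within the Recipe

The *relaxation time* is

$$
t_{\rm rel}=\inf\Big\{t:\ \|P_tf\|\le\tfrac12\|f\|\ \text{ for all } f\in L^2(\mu)\text{ with }\textstyle\int f\,d\mu=0\Big\}.
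$$

For $\kappa\ge1$, let $\mathcal U_\kappa$ be the set of potentials satisfying

$$
0\preceq\nabla^2U\preceq I,\qquad \operatorname{Var}_\mu f\le\kappa\|\nabla f\|^2\quad\text{for all } f .
$$

It contains every $U$ with $\kappa^{-1}I\preceq\nabla^2U\preceq I$.

Call $(D,Q)$ *normalized* if, at every point,

$$
D\succ0,\qquad \|D+Q\|_{\rm op}\le1,\qquad \max_i|\Gamma_i|\le1 .
$$

The two bounds control the two parts of the drift in Eq. (1). For $U\in\mathcal U_\kappa$ the drift then has linear growth, so there is no explosion. Define

$$
t_d^*(\kappa)=\inf_{(D,Q)\text{ normalized}}\ \sup_{U\in\mathcal U_\kappa}t_{\rm rel}.
$$

**Theorem 1.** *For every $\kappa\ge1$,*

$$
c\kappa\le t_d^*(\kappa)\le\kappa\quad(d\le2),\qquad\quad \tfrac14\sqrt\kappa\le t_d^*(\kappa)\le C\sqrt\kappa\quad(d\ge3).
$$

This follows from the next two theorems and the elementary bounds of Sec. 3.

### 2.2 Acceleration in Three or More Dimensions

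**Theorem 2.** *Let $d\ge3$, $\kappa\ge1$ and $\eta\in(0,1]$. There is a periodic normalized pair $(D,Q)$, with $D$ diagonal and $\|D+Q\|_{\rm op}\le\eta$, such that*

$$
\|P_tf\|\le5e^{-ct/\sqrt\kappa}\|f\|
$$

*for every $U\in\mathcal U_\kappa$, every mean-zero $f\in L^2(\mu)$ and every $t\ge0$.*

Informally, we divide a small period cell into compartments, each standing for one value of a momentum. The term $\Gamma$ carries the particle at a velocity determined by its compartment. The term $-Q\nabla U$ moves it to neighboring compartments, as a force would change a momentum. The matrix $D$ mixes each compartment quickly and provides weak friction between compartments. Each compartment must be connected and must extend in every coordinate direction without crossing the others. This requires three dimensions.

The matrices oscillate on a very fine scale, which an Euler scheme would have to resolve. Theorem 2 is therefore not a bound on gradient evaluations.

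### 2.3 A Speed Limit in the Plane

**Theorem 3.** *Let $p$ be any smooth positive probability density on $\mathbb R^2$. Let $D$ be positive definite and $Q$ skew-symmetric, both smooth, and suppose that Eq. (1) does not explode. Then*

$$
t_{\rm rel}\ \ge\ \frac{c}{\sup_\theta\,p(\theta)\sqrt{\det\big(D(\theta)+Q(\theta)\big)}} .
$$

Here the matrices may depend on the target, and there is no bound on $\Gamma$ or on the anisotropy of $D$. The inequality is sharp up to the constant for every Gaussian $\mathcal N(0,\Sigma)$, as the choice $D=\Sigma$, $Q=0$ shows.

No such inequality holds for $d\ge3$. Multiplying the pair of Theorem 2 by $1/\eta$ keeps $\|D+Q\|_{\rm op}\le1$ and gives $t_{\rm rel}\le C\eta\sqrt\kappa$. This is also why the normalization includes $\Gamma$.

## 3 Applying the Bounds to Previous Samplers

We test the continuous dynamics underlying several samplers on $\mathcal N(0,\kappa I)$, whose potential lies in $\mathcal U_\kappa$.

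**Langevin and Riemannian Langevin Dynamics.** A normalized pair with $Q=0$ is reversible. The spectral theorem gives
$$\langle\theta_1,P_t\theta_1\rangle\ge\kappa-t\,\mathbb E_\mu D_{11}\ge\kappa-t,$$
so $t_{\rm rel}\ge\kappa/2$. Conversely, $D=I$, $Q=0$ has $t_{\rm rel}\le\kappa\log2$ throughout $\mathcal U_\kappa$.

**Constant Curl Matrices.** If a normalized pair is constant, then $P_t(e\cdot\theta)=e\cdot e^{-t(D+Q)/\kappa}\theta$ for each vector $e$. Hence $t_{\rm rel}\ge\kappa\log2$. Theorem 2 thus needs both a curl term and state dependence.

**Samplers with Auxiliary Variables.** Consider any stationary diffusion $(\theta,r)$ with $\theta\sim\mathcal N(0,\kappa I)$. Suppose that the $\theta$-component has bounded diffusion coefficient and a drift $b$ with $\mathbb E|b|^2\le4d$. This includes underdamped Langevin dynamics with unit mass. It also includes every normalized pair, since then $|b|^2\le2|\nabla U|^2+2d$. We have
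$$\|P_t\theta-\theta\|\le t\|b\|\le2t\sqrt d,\qquad \|\theta\|=\sqrt{\kappa d},$$
so $t_{\rm rel}\ge\sqrt\kappa/4$. This is the usual ballistic bound; compare [3, 4].

**Summary.** The upper bounds in Theorem 1 come from Langevin dynamics and Theorem 2. For $d=1$ the lower bound holds because $Q=0$. For $d=2$ it is Theorem 3 with $p\le1/(2\pi\kappa)$ and $\det(D+Q)\le1$. For $d\ge3$ it is the ballistic bound. This proves Theorem 1. In the plane, a single auxiliary variable removes the obstruction: apply Theorem 2 to $U(\theta)+r^2/2$ on $\mathbb R^3$.

## 4 Conclusion

We found the optimal worst-case relaxation time over $\mathcal U_\kappa$, up to universal constants, for normalized samplers without auxiliary variables. State dependence gains at most a constant factor in one or two dimensions, and recovers the whole square-root gain of momentum in three or more. We do not know whether acceleration survives a bound on the derivatives of $\Gamma$, which is the natural next question for discretization. We also leave open whether Theorem 3 extends to degenerate $D$.

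## References

[1] Y.-A. Ma, T. Chen, and E. B. Fox. A complete recipe for stochastic gradient MCMC. *NIPS*, 2015.

[2] Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247, 2023.

[3] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[4] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

[5] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. *Ann. Appl. Probab.*, 15, 2005.

[6] T. Lelièvre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 152, 2013.

[7] Q. J. Zhu, Y. Marzouk, K. Spiliopoulos, and B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.

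[8] M. Damak, B. Franke, and N. Yaakoubi. Accelerating planar Ornstein–Uhlenbeck diffusion with suitable drift. *Discrete Contin. Dyn. Syst.*, 40, 2020.

[9] A. Christie, Y. Feng, G. Iyer, and A. Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.

[10] J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 270, 1970.

[11] A. Fannjiang and G. Papanicolaou. Convection enhanced diffusion for periodic flows. *SIAM J. Appl. Math.*, 54, 1994.

[12] S. Daneri and L. Székelyhidi Jr. Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.*, 224, 2017.

[13] M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12, 2002.

[14] G. Alessandrini and V. Nesi. Beltrami operators, non-symmetric elliptic equations and quantitative Jacobian bounds. arXiv:0707.0727.

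[15] J. B. Keller. A theorem on the conductivity of a composite medium. *J. Math. Phys.*, 5, 1964.

[16] J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367, 2015.

[17] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[18] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64, 2021.

[19] P. Hartman and A. Wintner. On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.*, 75, 1953.

[20] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21, 1946.

[21] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 1995.

---

# Supplementary Material

## A Construction of the Periodic Cell

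Put $\gamma=\kappa^{-1/2}$. Unmarked integrals of periodic functions are over the unit cell. For a vector field $w$, $\nabla w$ is its Jacobian matrix.

**Lemma 1.** *Let $n\in\{3,4,5\}$. On $\mathbb R^n$ there are a skew-symmetric matrix field $q$, vector fields $w,\xi_1,\dots,\xi_n$, and functions $k_0>0$, $k_1\ge0$, all smooth and $\mathbb Z^n$-periodic, with the following properties. Write*
$$v_i=\sum_j\partial_jq_{ij},\qquad M=(\nabla w)q,\qquad k=k_0+\Lambda k_1 .$$

*(a) We have $|\nabla q|\le C$, $(\nabla w)v=0$, $k_1\nabla w=0$, and*
$$\int w=0,\qquad\int|w|^2\le C,\qquad\int k_0|\nabla w|^2\le C\gamma .$$

*(b) The matrix $M$ is diagonal, $M_{ii}-1=\operatorname{div}\xi_i$, and $\int|\xi_i|^2/k_0\le C\gamma$.*

*(c) For each integer $N\ge1$ and all sufficiently large $\Lambda$, every smooth $f$ on $[0,N]^n$, with mean $\bar f$, satisfies*
$$\gamma\int_{[0,N]^n}|f-\bar f|^2\le C\int_{[0,N]^n}k|\nabla f|^2 .$$

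*(d) For each $z_0>0$ and all sufficiently large $\Lambda$, every $f\in C_c^\infty(\mathbb R^n)$ and every $z\in\mathbb R^n$ with $|z|\ge z_0$ satisfy*
$$\gamma\int_{\mathbb R^n}|f|^2e^{-z\cdot y}\,dy\le C\int_{\mathbb R^n}k|\nabla f|^2e^{-z\cdot y}\,dy .$$

The field $w$ will act as a momentum and $v$ as a velocity. Integration by parts and (b) give

$$
\int v=0,\qquad \int wv^T=\int M=I. \tag{S.1}
$$

*Proof.* **Momentum values.** Fix an integer $m\ge\max(\kappa,2)$ and put $a_j=j(m-j)/m^2$ for $0\le j\le m$. Define $g_1,\dots,g_m$ by
$$g_{j+1}-g_j=\frac1{ma_j},\qquad\sum_jg_j=0 .$$

A *label* is an element $\alpha\in\{1,\dots,m\}^n$, and we set $G_\alpha=(g_{\alpha_1},\dots,g_{\alpha_n})$. An *edge* is a pair $e=(\alpha,i)$ with $\alpha_i<m$. It joins $\alpha$ to $\alpha+\mathbf e_i$ and has weight $\lambda_e=ma_{\alpha_i}$.

We have $ma_j\ge\frac12\min(j,m-j)$. Apply Hardy's inequality
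$$\sum_{l\ge1}\Big(\sum_{j\ge l}|x_j|\Big)^2\le4\sum_{j\ge1}j^2|x_j|^2$$
to the increments on each half of $\{1,\dots,m\}$, and tensorize. For the uniform distribution on labels, this gives

$$
\operatorname{Var}(f_\alpha)\le Cm^{-n}\sum_{e=(\alpha,i)}\lambda_e^2|f_{\alpha+\mathbf e_i}-f_\alpha|^2 . \tag{S.2}
$$

In particular $m^{-n}\sum_\alpha|G_\alpha|^2\le C$. The same lower bound on $ma_j$ gives

$$
m^{-n}\sum_e\lambda_e^{-2}\le C/m. \tag{S.3}
$$

**Boxes.** Let $J_i=[(i-1)/n,\,i/n]$. The $i$th *beam* is
$$\{y\in[0,1]^n:\ y_l\in J_i\text{ for all }l\ne i\}.$$
Since $n\ge3$, the beams have disjoint interiors. In beam $i$, write $s=y_{i+1}$, with indices modulo $n$, and write $y'$ for the $n-2$ coordinates other than $y_i$ and $s$.

Put $h=1/(nm^n)$ and $\varepsilon=1/(10m)$. Cut beam $i$ along $s$ into $m^n$ *layers* of thickness $h$, grouped into consecutive stacks of $m$ layers. Give each label to one layer, so that within a stack $\alpha_i$ runs through $1,\dots,m$ and the other entries are fixed.

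The rest of the unit cube consists of $(n^n-n^2)m^{n^2}$ grid cubes of side $h$. Distribute them equally among the labels. Call the layers and these cubes *boxes*. The boxes of each label have total volume $m^{-n}$.

For a box $B$, let $B^1\supset B^2$ be the closed boxes left after removing margins of width $\varepsilon h$ and $2\varepsilon h$. For a layer of beam $i$, no margin is removed in direction $y_i$. Comparing a function on each margin with its inward translate, one coordinate at a time, gives

$$
\int_B|f|^2\le C(\varepsilon h)^2\int_B|\nabla f|^2+C\int_{B^2}|f|^2 . \tag{S.4}
$$

**The curl matrix.** Number the layer boundaries in each stack by $j=0,\dots,m$. Choose a smooth function $a(s)\in[0,1]$ that equals $mha_j$ within distance $h/4$ of boundary $j$. Since $mh|a_{j+1}-a_j|\le h$, we can require $|a'|\le3$.

Let $Y_i$ be the cube concentric with $J_i^{n-2}$ and of half its side. Take a fixed nonnegative bump function $\chi$ supported in $Y_i$, multiplied by a constant so that $\int\chi=nm/(m-1)$. In beam $i$ set
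$$q_{i+1,i}=-q_{i,i+1}=a(s)\chi(y'),$$
with all other entries zero. Set $q=0$ outside the beams. Because $a_0=a_m=0$, this field is smooth and periodic. Also $|\nabla q|\le C$, and $v=-a'\chi\,\mathbf e_i$ in beam $i$.

**The momentum field.** Let $G$ be the periodic function equal to $G_\alpha$ on the boxes of label $\alpha$. Convolve it in each coordinate with a smooth probability density $\varrho\le1/(\varepsilon h)$ supported in $(-\varepsilon h,\varepsilon h)$, and call the result $w^0$. Then $\int|w^0|^2\le C$, and $w^0=G_\alpha$ on each $B^1$ of label $\alpha$. Near the support of $q$, it depends only on $s$. Thus $(\nabla w^0)v=0$.

For an edge $e=(\alpha,i)$, let $s_e$ be the boundary between the layers $\alpha$ and $\alpha+\mathbf e_i$ of beam $i$. Define the *gap*
$$R_e=\{0\le y_i\le1,\ |s-s_e|\le2\varepsilon h,\ y'\in Y_i\}.$$
On $R_e$ we have $\partial_sw^0=\lambda_e^{-1}\varrho(s-s_e)\mathbf e_i$ and $a=h\lambda_e$. Hence

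$$
(\nabla w^0)q=h\,\varrho(s-s_e)\chi(y')\,\mathbf e_i\mathbf e_i^T\quad\text{on }R_e. \tag{S.5}
$$

This product vanishes outside the gaps, since $a=0$ near the boundaries between stacks. Each of the $(m-1)m^{n-1}$ gaps in beam $i$ contributes $1/((m-1)m^{n-1})$ to the integral of its $ii$ entry.

**Friction.** Put
$$k_*=\gamma(\varepsilon h)^2+\sum_e\gamma\,\varepsilon h\,m^{-n}\lambda_e^2\,\mathbf 1_{R_e}.$$
The gradient of $w^0$ is at most $C\log(2m)/(\varepsilon h)$ and is supported on a set of volume at most $2n\varepsilon$. So the first term of $k_*$ contributes at most $C\gamma\varepsilon\log^2(2m)\le C\gamma$ to $\int k_*|\nabla w^0|^2$. Each gap term contributes at most $\gamma m^{-n}$. Approximating the indicators from above, choose a smooth periodic $k_0\ge k_*$ with $\int k_0|\nabla w^0|^2\le C\gamma$.

**Connecting boxes with equal labels.** Remove a lateral margin $\varepsilon h$ from each beam. The shrunken beams, together with the sets $B^1$ for cubes $B$, are disjoint closed boxes. Their complement in $(0,1)^n$ is connected. Indeed, a path meeting one of them can be diverted along the boundary of a slightly larger box, and the lateral boundary of a beam is connected for $n\ge3$.

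Mark the center of one face of each $B^1$. For a layer, use a face normal to a coordinate of $y'$, so that the marked point is outside $\operatorname{supp}q$. Join the marked points of label $\alpha$ by polygonal arcs through the complement just described, and call their union $Z_\alpha$. Finitely many segments cannot disconnect an open connected set when $n\ge3$, so the sets $Z_\alpha$ can be chosen disjoint.

Segments have zero $H^1$ capacity for $n\ge3$. There are therefore $\zeta_\alpha\in C_c^\infty((0,1)^n)$, equal to one near $Z_\alpha$, with arbitrarily small $H^1$ norm. We take their supports disjoint from each other, from $\operatorname{supp}q$, and from the sets $B^1$ of other labels. Define $w$ to be
$$w^0+\sum_\alpha\zeta_\alpha(G_\alpha-w^0)$$
minus its mean. If the $H^1$ norms are small enough, the integral bounds in (a) hold. Moreover $(\nabla w)v=0$, and $M$ is given by Eq. (S.5).

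Let $O_\alpha$ be the union of a small connected neighborhood of $Z_\alpha$ and the interiors, in the torus, of the sets $B^1$ of label $\alpha$. The field $w$ is constant on $O_\alpha$. Choose a smooth $k_1\ge0$ that is positive exactly on $\bigcup_\alpha O_\alpha$. This proves (a).

**Proof of (c).** Let $\Omega=[0,N]^n$ and $E=\int_\Omega k|\nabla f|^2$. The periodic extension of $O_\alpha$ meets $\Omega$ in a connected set: the arcs connect it within each cell, and its layers connect adjacent cells in every direction. Apply the Poincaré inequality along a finite chain of overlapping convex sets on which $k_1$ is bounded below. We obtain constants $f_\alpha$ with

$$
\sum_{B\subset\Omega}\|f-f_{\alpha(B)}\|_{H^1(B^2)}^2\le C'\int_\Omega k_1|\nabla f|^2\le C'E/\Lambda . \tag{S.6}
$$

Here $\alpha(B)$ is the label of $B$, and $C'$ depends on $N$ and the construction but not on $\Lambda$ or $f$. For large $\Lambda$, Eq. (S.4) gives

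$$
\gamma\sum_{B\subset\Omega}\int_B|f-f_{\alpha(B)}|^2\le CE. \tag{S.7}
$$

In each gap in $\Omega$, let $F_e(s)$ be the $\chi$-weighted average of $f$ over the slice at $s$. Put
$$\Delta_e=\max_s\big(|F_e(s)-f_\alpha|+|F_e(s)-f_{\alpha+\mathbf e_i}|\big).$$
The squared oscillation of $F_e$ is at most $C\varepsilon h\int_{R_e}|\nabla f|^2$. The two end slices lie on faces of sets $B^2$ with labels $\alpha$ and $\alpha+\mathbf e_i$. The trace inequality, Eq. (S.6) and $k\ge k_*$ therefore give, for large $\Lambda$,

$$
\gamma m^{-n}\sum_{\text{gaps in }\Omega}\lambda_e^2\Delta_e^2\le CE. \tag{S.8}
$$

Each edge has $N^n$ gaps in $\Omega$. By Eq. (S.2), $\gamma N^n\operatorname{Var}(f_\alpha)\le CE$. Together with Eq. (S.7), this proves (c).

**Proof of (b).** Take $N=1$, and fix $\Lambda=\Lambda_0$ for which Eqs. (S.7)–(S.8) hold and $C'/\Lambda_0\le1/m$. Consider the four quantities
$$\int fM_{ii},\qquad \operatorname*{avg}_{\alpha:\,\alpha_i<m}f_\alpha,\qquad \operatorname*{avg}_\alpha f_\alpha,\qquad\int f .$$
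Consecutive ones differ by at most $C\sqrt{E/(\gamma m)}$:

- For the first pair, Eq. (S.5) bounds the difference by $2m^{-n}\sum_e\Delta_e$. Apply Cauchy–Schwarz with Eqs. (S.3) and (S.8).
- For the second pair, the difference is at most $2\sqrt{\operatorname{Var}(f_\alpha)/m}$.
- For the third pair, use Eq. (S.6) on the sets $B^2$. Use Eq. (S.7) on their complement, whose volume is at most $4n\varepsilon\le C/m$.

Since $m\ge\gamma^{-2}$, we obtain $|\int f(M_{ii}-1)|^2\le C\gamma E$. Solve
$$\operatorname{div}(k\nabla\beta_i)=M_{ii}-1$$
on the torus. Taking $f=\beta_i$ gives $\int k|\nabla\beta_i|^2\le C\gamma$. Set $\xi_i=k\nabla\beta_i$ and replace $k_0$ by $k_0+\Lambda_0k_1$. This proves (b) and preserves (a) and (c).

**Proof of (d).** Put $F=fe^{-z\cdot y/2}$. On every line parallel to $\mathbf e_i$,

$$
\int|\partial_if|^2e^{-z\cdot y}\,dy_i=\int\Big(|\partial_iF|^2+\frac{z_i^2}4|F|^2\Big)dy_i . \tag{S.9}
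$$

Since $k\ge\gamma(\varepsilon h)^2$, this proves (d) when $|z|\ge1/(\varepsilon h)$. For smaller $|z|$, Eqs. (S.4) and (S.9) give
$$\gamma\int_{\mathbb R^n}|F|^2\le C\int_{\mathbb R^n} k|\nabla f|^2e^{-z\cdot y}+C\sum_B\int_{B^2}|F|^2,$$
where the sum runs over all boxes in $\mathbb R^n$.

Choose $i$ with $|z_i|\ge z_0/\sqrt n$. The sets $B^2$ in the periodic copies of beam $i$ form a union of whole lines, on which $k_1$ is bounded below. By Eq. (S.9), their part of the sum is at most
$$C''\int_{\mathbb R^n} k_1|\nabla f|^2e^{-z\cdot y},$$
with $C''$ independent of $\Lambda$, $z$ and $f$.

Every label occurs in beam $i$, and the weight varies by at most $e^{\sqrt n/(\varepsilon h)}$ across a unit cell. The first inequality in Eq. (S.6), applied in each cell, therefore extends this bound to the whole sum with a larger $C''$. Taking $\Lambda\ge C''$ proves (d). ∎

## B Proof of Acceleration

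The proof of Theorem 2 has three parts:

- We shrink the cell of Lemma 1 and place one copy on each block of coordinates.
- We show that a function with small dissipation is close to a slowly varying function.
- We use $w$ to build a test function that bounds the resolvent on the imaginary axis.

### B.1 The Sampler

Split the $d\ge3$ coordinates into blocks of size $3$, $4$ or $5$, and apply Lemma 1 in each block $b$. From now on, $q$ and $M$ denote the resulting block-diagonal matrices, and $v,w$ the concatenated vectors. Let $K$ be diagonal with block $b$ equal to $k(y_b)I$. All periodic fields are evaluated at $y=\theta/\ell$, and their derivatives are taken in $y$. Set

$$
D=\ell^2K,\qquad Q=\ell q .
$$

We choose a small $\delta\in(0,1)$, then $N$, then $\Lambda$, and finally a small $\ell\le\delta$. None of these choices depends on $U$. A constant $C_*$ may depend on $d$, $\kappa$ and the fields of Lemma 1, but on nothing else.

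Write $L=S+T$, where
$$T=(v-\ell q\nabla U)\cdot\nabla$$
is skew-symmetric in $L^2(\mu)$. The operator $S$ is symmetric, with Dirichlet form $\mathcal E(f)=\int\nabla f\cdot D\nabla\bar f\,d\mu$. Functions may be complex, and in this section a bar denotes conjugation.

The space $C_c^\infty$ is a core for $L$. To see this, suppose that a real $\phi\in L^2(\mu)$ is orthogonal to $(1-L)C_c^\infty$. By elliptic regularity, $\phi$ is smooth and $\phi=(S-T)\phi$. For a standard cutoff $\chi_R=\chi(\cdot/R)$,
$$\|\chi_R\phi\|^2+\mathcal E(\chi_R\phi)=\int\phi^2\big(\nabla\chi_R\cdot D\nabla\chi_R+\chi_RT\chi_R\big)d\mu .$$
The bracket is uniformly bounded, because the drift has linear growth, and it vanishes for $|\theta|\le R$. Letting $R\to\infty$ gives $\phi=0$.

Let $L_0=\Delta-\nabla U\cdot\nabla$, which is essentially self-adjoint on $C_c^\infty$. We use two standard estimates:

$$
\|\phi\,\partial_jU\|^2\le4\|\partial_j\phi\|^2+2\|\phi\|^2,\qquad\|\nabla^2\phi\|\le\|L_0\phi\| . \tag{S.10}
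$$

The first follows from integration by parts and $\partial_j^2U\le1$. The second is Bochner's formula with $\nabla^2U\succeq0$. Let $\Pi$ be the spectral projection of $-L_0$ onto $[0,\delta^2/\ell^2]$.

### B.2 Functions with Small Dissipation

**Lemma 2.** *Given $\delta$, we can choose $N$ and $\Lambda$ so that, for all sufficiently small $\ell$, all $U\in\mathcal U_\kappa$ and all $f\in C_c^\infty+\mathbb C$,*
$$\|f-\Pi f\|\le C\sqrt{\mathcal E(f)/\gamma}+C\delta\|f\| .$$

*Proof.* Choose $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$ and $\int(1-\zeta)^2\le\delta^2$, and extend it periodically. Take $N\ge\delta^{-2}\sup|\nabla\zeta|$. Take $\Lambda$ large enough for Lemma 1(c), and for Lemma 1(d) with $z_0=1/(2Nd)$.

Tile $\mathbb R^d$ by the grid cubes of side $N\ell$. Call a cube *good* if $U$ oscillates by at most one on it, and *bad* otherwise. Let $f_N$ equal the Lebesgue mean of $f$ on each good cube and zero on each bad cube. Then $\|f_N\|\le C\|f\|$. The Poincaré inequality of Lemma 1(c) tensorizes over blocks with the same constant, so
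$$\gamma\int_{\rm good}|f-f_N|^2d\mu\le C\mathcal E(f).$$

For the bad cubes, fix a smooth partition $\sum_j\chi_j^2=1$ by lattice translates of a function whose support has diameter at most one. Suppose that $\operatorname{supp}\chi_j$ meets a bad cube, and pick $\theta^j$ in that support. Since $\nabla U$ is $1$-Lipschitz, for small $\ell$ we have
$$\ell|\nabla U(\theta^j)|\ge\frac1{2N\sqrt d}.$$
Thus some block has $\ell|\nabla_bU(\theta^j)|\ge z_0$.

On $\operatorname{supp}\chi_j$, the potential differs from its tangent plane at $\theta^j$ by at most $1/2$. Lemma 1(d), applied in block $b$ with the other variables fixed, gives $\gamma\|\chi_jf\|^2\le C\mathcal E(\chi_jf)$. Moreover, for small $\ell$,
$$\sum_j\mathcal E(\chi_jf)=\mathcal E(f)+\int|f|^2\sum_j\nabla\chi_j\cdot D\nabla\chi_j\,d\mu\le\mathcal E(f)+\gamma\delta^2\|f\|^2 .$$
Combining good and bad cubes gives
$$\|f-f_N\|\le C\sqrt{\mathcal E(f)/\gamma}+C\delta\|f\| .$$

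Finally, $\tilde f=f_N\,\zeta(\theta/(N\ell))$ is smooth, with $\|f_N-\tilde f\|\le C\delta\|f\|$ and $\|\nabla\tilde f\|\le C\delta^2\|f\|/\ell$. The lemma follows from
$$\|f-\Pi f\|\le\|f-\tilde f\|+(\ell/\delta)\|\nabla\tilde f\|.\qquad∎$$

### B.3 The Resolvent Bound

Fix $\omega\in\mathbb R$ and a mean-zero $f\in C_c^\infty+\mathbb C$ with $\|f\|=1$. Put
$$x=\|(i\omega-L)f\|/\gamma .$$
Then $\mathcal E(f)=\operatorname{Re}\langle(i\omega-L)f,f\rangle\le\gamma x$. We will show that $x\ge c$.

**Slow functions.** Let $u=(\omega^2-L_0)^{-1}\Pi f$, with the inverse taken on mean-zero functions. The relevant spectrum of $-L_0$ lies in $[\gamma^2,\delta^2/\ell^2]$. The spectral theorem and Eq. (S.10) give

$$
\|\nabla u\|,\ \|\omega u\|\le\frac1\gamma;\qquad\|\omega\nabla u\|,\ \|\nabla^2u\|\le1;\qquad\|\nabla\Pi f\|,\ \|\omega\nabla^2u\|,\ \|\nabla L_0u\|\le\frac\delta\ell . \tag{S.11}
$$

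The identity $L_0\nabla u=\nabla L_0u+\nabla^2U\,\nabla u$ shows that $\nabla u$ is in the domain of $L_0$. Hence $\|\nabla^3u\|\le\delta/\ell+1/\gamma$.

Call $\phi$ *slow* if $\|\phi\|\le C_*$ and $\|\nabla\phi\|\le C_*\delta/\ell$. By Eq. (S.10), a slow function also satisfies $\|\phi\nabla U\|\le C_*\delta/\ell$. The function $\Pi f$ and the entries of $\nabla u$, $\omega\nabla u$ and $\nabla^2u$ are slow. So are the products $\phi_j=\partial_jU\,\partial_ju$, and Eq. (S.10) gives
$$\sum_j\|\phi_j\|^2\le6/\gamma^2 .$$

Let $F$ be one of the finitely many smooth periodic functions built from $q,w,\xi_j,k_0$ that appear below. Write $F-\int F$ as the divergence of a periodic field and integrate by parts. For slow $\phi$ and $\psi$, this yields

$$
\Big|\int\Big(F(\theta/\ell)-\int F\Big)\phi\bar\psi\,d\mu\Big|\le C_*\delta . \tag{S.12}
$$

We take $\delta$ so small that every accumulated error $C_*\delta$ below is at most $\sqrt\delta$.

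**The test function.** Set
$$\Psi=i\omega u-w\cdot\nabla u .$$
Using $(\nabla w)v=0$ and $(\nabla w)q=M$, we compute
$$(T-i\omega)\Psi=\Pi f+R_1+R_2+R_3,$$
where
$$
\begin{aligned}
R_1&=i\omega(v+w)\cdot\nabla u-(wv^T-I):\nabla^2u,\\
R_2&=\sum_j(M_{jj}-1)\phi_j,\\
R_3&=\ell\,(\nabla^2u\,w-i\omega\nabla u)\cdot q\nabla U .
\end{aligned}
$$
We have $\Psi\in H^1(\mu)$, so
$$\langle(i\omega-L)f,\Psi\rangle=\langle f,(T-i\omega)\Psi\rangle+\mathcal E(f,\Psi).$$
It follows that

$$
\|\Pi f\|^2\le\gamma x\|\Psi\|+\sqrt{\gamma x\,\mathcal E(\Psi)}+\sum_{l=1}^3|\langle f,R_l\rangle| . \tag{S.13}
$$

**Bounds that do not depend on $d$.** For a constant vector $z$ and a constant matrix $Z$,

$$
\int\big(|v\cdot z|^2+|w\cdot z|^2\big)\le C|z|^2,\qquad\int|(wv^T-I):Z|^2\le C|Z|^2 . \tag{S.14}
$$

To check this, expand over blocks, which are independent under Lebesgue measure. By Eq. (S.1) and $\int w=0$, terms involving different sets of blocks are orthogonal. Within a block, $v$ is bounded and $\int|w|^2\le C$.

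Eqs. (S.11), (S.12) and (S.14) give $\|\Psi\|\le C/\gamma$ and $\|R_1\|\le C$. Next,
$$\ell\nabla\Psi=-(\nabla w)^T\nabla u+\ell(i\omega\nabla u-\nabla^2u\,w).$$
Since $k_1\nabla w=0$ in each block, Lemma 1(a) and Eq. (S.12) give, for small $\ell$,
$$\mathcal E(\Psi)\le C\gamma\|\nabla u\|^2+\sqrt\delta+C_*\ell^2\sup|K|\le C/\gamma .$$

**The remainders.** The periodic coefficients in $R_1$ have mean zero. Eq. (S.12) gives $|\langle\Pi f,R_1\rangle|\le\sqrt\delta$, and hence
$$|\langle f,R_1\rangle|\le C\|f-\Pi f\|+\sqrt\delta .$$

For $R_2$, write $M_{jj}-1=\ell\operatorname{div}_\theta[\xi_j(\theta/\ell)]$ and integrate by parts. The terms in which the derivative falls on $\phi_j$ or on $p$ total at most $C_*\delta$. In the remaining term, evaluate $k_0$ in the block containing $j$. Each block has at most five coordinates, so Cauchy–Schwarz gives
$$|\langle f,R_2\rangle|\le\sqrt{5\mathcal E(f)}\,\Big(\sum_j\int\frac{|\xi_j|^2}{k_0}|\phi_j|^2d\mu\Big)^{1/2}+\sqrt\delta .$$
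By Lemma 1(b) and Eq. (S.12), the sum is at most $C/\gamma$. Thus $|\langle f,R_2\rangle|\le C\sqrt x+\sqrt\delta$.

Finally, $\|R_3\|\le C_*\delta\le\sqrt\delta$, because $\nabla^2u$ and $\omega\nabla u$ are slow.

**Conclusion.** Insert these bounds into Eq. (S.13). Lemma 2 and $1=\|\Pi f\|^2+\|f-\Pi f\|^2$ give
$$1\le C\big(x+\sqrt x+\sqrt\delta\big).$$
For small $\delta$ this forces $x\ge c$. By the core property, $\|(i\omega-L)f\|\ge c\gamma\|f\|$ for every real $\omega$ and every mean-zero $f$ in the domain of $L$.

Wei's theorem [18] states that if the generator of a contraction semigroup on a Hilbert space satisfies $\|(i\omega-L)f\|\ge\lambda\|f\|$ for all real $\omega$ and all $f$ in its domain, then $\|e^{tL}\|\le e^{\pi/2-\lambda t}$. On mean-zero functions, this is the required decay.

For small $\ell$ we have $\|D+Q\|_{\rm op}\le\eta$ and $|\Gamma_i|=|v_i+\ell\,\partial_iK_{ii}|\le C$. Dividing $D$ and $Q$ by a universal constant makes the pair normalized and changes only $c$. This proves Theorem 2. ∎

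## C Proof of the Planar Speed Limit

Let $b=\sup p\sqrt{\det(D+Q)}$, which we may assume finite. Put $\sigma=p(D+Q)^T$, so that $pL=\operatorname{div}(\sigma\nabla\,\cdot\,)$ and $\det\sigma\le b^2$. In this section, $B_r$ is the closed disc of radius $r$ about the origin.

The proof of Theorem 3 has three parts:

- In harmonic coordinates, the coefficients define a monotone map with Jacobian determinant at most $4b^2$.
- We choose an ellipse whose image under this map has a round convex hull. The determinant bound then controls the total diffusion in the ellipse.
- A cutoff in that ellipse is an observable that relaxes slowly.

**Harmonic coordinates.** Fix $\rho>0$. Interpolate between $\sigma$ and a sufficiently small multiple of $I$ outside $B_\rho$, and extend periodically. This gives a smooth periodic $\sigma'$ with positive definite symmetric part, such that $\sigma'=\sigma$ on $B_\rho$ and $\det\sigma'\le4b^2$. By Lax–Milgram and elliptic regularity, there is a smooth map $u=(u_1,u_2)$ with $u(\theta)-\theta$ periodic and
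$$\operatorname{div}(\sigma'\nabla u_i)=0 .$$

This map is a diffeomorphism; see [14]. In the smooth case the argument is short. A nonconstant solution of such a planar equation has isolated critical points, and its gradient has negative index at each of them [19]. For a vector $e\ne0$, the field $\nabla(e\cdot u)$ is periodic, so by the Poincaré–Hopf theorem it has no zeros. Thus $\det\nabla u$ never vanishes, and it is positive because its mean is one. Being a proper local diffeomorphism of the plane, $u$ is a global diffeomorphism. By periodicity it is bi-Lipschitz.

In the new coordinates, the coefficient matrix is
$$\tilde\sigma\circ u=\frac{\nabla u\,\sigma'\,\nabla u^T}{\det\nabla u}.$$
It is bounded and uniformly elliptic, with determinant at most $4b^2$. Its columns are divergence-free, because the new coordinate functions are solutions. Hence there is a map $F:\mathbb R^2\to\mathbb R^2$ with
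$$\nabla F=\begin{pmatrix}\tilde\sigma_{22}&-\tilde\sigma_{12}\\-\tilde\sigma_{21}&\tilde\sigma_{11}\end{pmatrix}.$$
This map is Lipschitz and strongly monotone, and is therefore a diffeomorphism of the plane.

**Choosing the ellipse.** Let $\nu$ be the image of $\mu$ under $u$. By the centerpoint theorem [20], there is a point such that every closed half-plane containing it has $\nu$-mass at least $1/3$. Translate the new coordinates so that this point is the origin.

For a traceless symmetric matrix $X$, define $a=a(X)>0$ by $\nu(ae^XB_{1/2})=5/6$. Since $\nu$ has a positive density, $a$ is well defined and continuous. Put
$$\hat\sigma(\xi)=e^{-X}\tilde\sigma(ae^X\xi)e^{-X},\qquad\hat F(\xi)=a^{-1}e^XF(ae^X\xi).$$
Then $\hat\sigma$ is the coefficient matrix in the coordinates $\xi=\Phi(\theta):=a^{-1}e^{-X}u(\theta)$. The map $\hat F$ is a monotone diffeomorphism, and

$$
\operatorname{div}\hat F=\operatorname{tr}\hat\sigma,\qquad\det\nabla\hat F\le4b^2 . \tag{S.15}
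$$

Let $\mathcal K$ be the convex hull of $\hat F(B_1)$. Let $y_0$ and $\Sigma_X$ be the mean and covariance of the uniform distribution on $\mathcal K$; they depend continuously on $X$. The planar case of [21, Theorem 4.1] states that

$$
y_0+\Sigma_X^{1/2}B_{\sqrt2}\ \subset\ \mathcal K\ \subset\ y_0+\Sigma_X^{1/2}B_{2\sqrt2}. \tag{S.16}
$$

Write $X=\lambda(\mathbf e\mathbf e^T-\mathbf e'\mathbf e'^T)$, with $\lambda\ge0$ and $\mathbf e,\mathbf e'$ orthonormal. Strong monotonicity of $F$ makes the width of $\mathcal K$ along $\mathbf e$ at least a fixed positive multiple of $e^{2\lambda}$. Its width along $\mathbf e'$ is at most $2\operatorname{Lip}(F)$. By Eq. (S.16), $\operatorname{tr}(\Sigma_XX)>0$ for all sufficiently large $|X|$.

The traceless part of $\Sigma_X$ is thus a continuous vector field on the plane of matrices $X$ that points outward on a large circle. By Brouwer's theorem it has a zero. Fix such an $X$, so that $\Sigma_X=s^2I$ for some $s>0$.

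**Bounding the diffusion.** Let $|y-y_0|\le s$ and $\xi=\hat F^{-1}(y)$. For $\xi'\in B_1$, monotonicity and Eq. (S.16) give
$$(\hat F(\xi')-y)\cdot\xi\le(\hat F(\xi')-y)\cdot\xi'\le(2\sqrt2+1)s .$$
Taking convex combinations gives $(y'-y)\cdot\xi\le(2\sqrt2+1)s$ for every $y'\in\mathcal K$. Since $\mathcal K$ contains the disc of radius $(\sqrt2-1)s$ about $y$, it follows that $|\xi|\le10$.

Hence $\hat F(B_{10})$ contains a disc of radius $s$. Comparing areas with Eq. (S.15) gives $s\le20b$. By the divergence theorem,

$$
\int_{B_1}\operatorname{tr}\hat\sigma\,d\xi=\int_{\partial B_1}(\hat F-y_0)\cdot\xi\le4\sqrt2\,\pi s\le Cb . \tag{S.17}
$$

**A slow observable.** Under the law of $\Phi(\theta)$, the complement of $B_{1/2}$ has mass $1/6$. One of the four half-planes $\{\pm\xi_j\ge1/3\}$ therefore has mass at least $1/24$; say it is $\{\xi_1\ge1/3\}$. The half-disc $B_{1/2}\cap\{\xi_1\le0\}$ has mass at least $1/3-1/6=1/6$.

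Take a fixed smooth $\chi$ with values in $[0,1]$, equal to one on this half-disc and supported in $B_1\cap\{\xi_1<1/3\}$. Then $f=\chi\circ\Phi$ satisfies
$$\operatorname{Var}_\mu f\ge1/144 .$$

The columns of $\hat\sigma$ are divergence-free, so $\operatorname{div}(\hat\sigma\nabla\chi)=\hat\sigma:\nabla^2\chi$. Only the positive definite symmetric part of $\hat\sigma$ contributes to this expression or to $\nabla\chi\cdot\hat\sigma\nabla\chi$. Both are thus bounded in absolute value by $C\operatorname{tr}\hat\sigma$. Changing variables and using Eq. (S.17), we get

$$
\int_{B_\rho}\big(|Lf|+\nabla f\cdot D\nabla f\big)d\mu\le Cb . \tag{S.18}
$$

Run the original process from $\mu$, and let $\tau_\rho=\inf\{t:|\theta_t|\ge\rho\}$. Apply Itô's formula to $(f(\theta_t)-f(\theta_0))^2$, stopped at $\tau_\rho$. Stationarity, Eq. (S.18) and $0\le f\le1$ give
$$\mathbb E\big(f(\theta_t)-f(\theta_0)\big)^2\le Cbt+\mathbb P(\tau_\rho\le t).$$

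If $t>t_{\rm rel}$, the left side equals
$$2\operatorname{Var}_\mu f-2\operatorname{Cov}_\mu(f,P_tf)\ \ge\ \operatorname{Var}_\mu f\ \ge\ 1/144 .$$
The constants do not depend on $\rho$, and $\mathbb P(\tau_\rho\le t)\to0$ as $\rho\to\infty$ because the process does not explode. Hence $t\ge c/b$, which proves Theorem 3. ∎
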